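# Nearly Optimal, Exactly Feasible Non-Randomized Policies for Constrained Markov Decision Processes with Two Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite Markov decision processes with rational data, nonnegative costs and one constraint, controlled by non-randomized history-dependent policies. The objective and the constraint have discount factors $\beta$ and $\beta_d$, both given in binary. We describe a value iteration scheme that produces, for all feasible thresholds at once, policies that satisfy the constraint exactly and cost at most $1+\varepsilon$ times the optimum plus $\eta$. Its running time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$, even when the effective horizons are exponentially long. If $\beta\ge\beta_d$, the term $\eta$ can be dropped for any given rational threshold. On the class of models with $\beta<\beta_d$ it cannot be dropped unless P = NP. A small example illustrates the difficulties.

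## 1 Introduction

The subject of this paper is the minimization of one expected discounted cost, under a bound $\kappa$ on another, over the non-randomized policies of a finite Markov decision process (MDP). Chen and Feinberg [2] proved that the finite-horizon values $V_N(x,\kappa)$ converge pointwise to the infinite-horizon value $V(x,\kappa)$. They also showed how to obtain an optimal policy from the function $V$. Their convergence theorem has no rate, and their construction requires $V$ to be known exactly on a continuum of thresholds.

We strengthen these results to a uniform and finite form. For rational data and nonnegative costs, we compute a list of policies that contains, for every feasible $\kappa$, a policy whose constraint cost $H$ and objective cost $J$ satisfy

$$H\le\kappa,\qquad J\le(1+\varepsilon)V(x,\kappa)+\eta .$$

The running time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$, for arbitrary discount factors $\beta$ of $J$ and $\beta_d$ of $H$ (Theorem 1). When $\beta\ge\beta_d$, and in particular for a common discount factor, this gives a fully polynomial approximation scheme with no additive error (Theorem 2). When $\beta<\beta_d$, with both factors part of the input, achieving any constant ratio is NP-hard (Theorem 3).

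The closest earlier result known to us is due to McMahan [9]. It gives exactly feasible, nearly optimal non-randomized policies for a horizon $N$, with a running time bound proportional to $N^7$. Truncating a discounted model requires a horizon of order at least $1/(1-\beta)$, which can be exponential in the input length. Theorem 1 removes this dependence. The scheme in [10] treats several constraints, but allows violations and also depends polynomially on the horizon. Models with several discount factors were studied in [5,6], where constrained problems are solved with randomized policies.

Approximating both costs, as in the theory of approximate Pareto sets [12], does not suffice for our purpose. The function $V$ is discontinuous, and Section 6 shows that a doubly exponentially small violation of the constraint can change it by an exponential factor. The main step here is to shorten an exponentially long sequence of Bellman steps to polynomially many steps and repeated cycles, with no increase in $H$.

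Several tools are borrowed. They are heavy-path decomposition [13], iteration by the Strahler number of a tree [4], geometric rounding [12], and interchange arguments for affine maps [8]. We also use parametric search [11], the replacement of a deterministic clock by a random one [1], sign testing of sparse sums [3], and the encoding of truth assignments by residues [14].

## 2 Model Description and Preliminaries

Let $S$ be a finite state space, $A(x)$ the finite nonempty set of actions at $x$, and $q(\cdot|x,u)$ the transition law. The costs $c,d$ are nonnegative, and $\beta,\beta_d\in(0,1)$. All data are rational, and $L$ denotes their total binary length. For a policy $g$ in the set $G$ of non-randomized history-dependent policies, put

$$J^g(x)=E^g_x\sum_{t\ge0}\beta^tc(x_t,u_t),\qquad H^g(x)=E^g_x\sum_{t\ge0}\beta_d^td(x_t,u_t).$$

Let $W(x)=\min_gH^g(x)$ and $J^\circ(x)=\min_gJ^g(x)$. For $\kappa\ge W(x)$, define

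$$V(x,\kappa)=\inf\{J^g(x): g\in G,\ H^g(x)\le\kappa\}.$$

We use the standard fact that linear programming finds the value and a stationary optimal policy of an unconstrained discounted MDP in polynomial time; see [7] for the linear program.

A *timed policy* is a finite program that branches on the observed state and has one counter. It can load the counter with a stored binary constant, decrement it, and test it for zero.

Fix $\varepsilon,\eta\in(0,1)$. We may assume that $1/\varepsilon$ and $1/\eta$ are integers and that $\varepsilon$ is below a small absolute constant. "Polynomial" means polynomial in $L$, $1/\varepsilon$ and $\log(1/\eta)$. All constants in $O(\cdot)$ are absolute.

**Normalization.** Replace $d(x,u)$ by $d(x,u)+\beta_d\sum_yq(y|x,u)W(y)-W(x)$, which subtracts $W(x)$ from every $H^g(x)$. Then scale $d$ to be integer-valued. Each state now has a *free* action, with $d=0$, and all other actions have $d\ge1$.

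Replace $c$ by $1-\beta+c/\eta$, which turns $J$ into $1+J/\eta$. For an integer $B\ge3$ of polynomial length with $B\ge\max(c_{\max},d_{\max})/(1-\max(\beta,\beta_d))$, we have

$$1\le J^g\le B,\qquad 0\le H^g\le B .$$

A relative error $\varepsilon$ in the new $J$ gives an error of at most $\varepsilon J+\eta$ in the old one. We work with the normalized model through the proof of Theorem 1. Let $f^\circ$ be a stationary policy attaining $J^\circ$. Let $f^*$ be a stationary policy that minimizes $J$ using free actions only. Put $\gamma=\beta/\beta_d$.

**Arithmetic.** Some constraint costs will be doubly exponentially small. A *float* is a number $a2^e$ with integers $a,e$ of polynomial length. A *sparse number* is a linear combination of polynomially many floats, with rational coefficients of polynomial length.

**Lemma 1** *The sign of a sparse number can be found in polynomial time. For polynomial $k$, a float approximating it with relative error $2^{-k}$ can also be found in polynomial time. The same is true for $\sigma^m$, where the rational $\sigma>0$ and the integer $m$ have polynomial length.*

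*Proof* Clear denominators to obtain $\sum a_i2^{e_i}$ with integers $a_i$, and put $X=\sum|a_i|$. Deleting zero terms as they arise, merge the two terms with the largest exponents as long as these exponents differ by at most $k+2+\log_2X$. When this stops, either no term remains or the leading term exceeds the rest in absolute value by a factor $2^{k+2}$. For $\sigma^m$, use repeated squaring with $k+O(\log(|m|+2))$ significant bits. ∎

A *record* at $x$ consists of a timed policy $g$, rationals $\hat J$ and $R$, and a float $z$. We write $\hat H=R+z$. The record has *margin* $\mu\in(0,1]$ if

$$J^g(x)\le\hat J,\qquad H^g(x)\le\hat H-\mu|z|. \tag{1}$$

The part $R$ will never be rounded. The margin will pay for rounding $z$ downwards.

## 3 Initial Values

Value iteration will start from records whose convex combinations are nearly as good as any policy. To find them, we study

$$U_\lambda(x)=\inf_g\{H^g(x)+\lambda J^g(x)\},\qquad\lambda>0.$$

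The policy $f^*$ shows that $U_\lambda\le\lambda B$. Since $J\ge1$, an additive error $O(\varepsilon)\lambda$ can be absorbed into a factor $1-O(\varepsilon)$ in front of $\lambda J$. We fix $x$ and omit it.

**Lemma 2** *For a rational $\lambda>0$ of polynomial length, one can compute in polynomial time a piecewise stationary policy $g$, with durations written in binary, such that*
$$H^g+(1-O(\varepsilon))\lambda J^g\le U_\lambda .$$

*Proof* If $\gamma=1$, this is an ordinary discounted problem. Otherwise put

$$\ell=\lceil\log_2(B(1+1/\lambda)/\varepsilon)\rceil,\quad s=(\ell+1)/\varepsilon,\quad h=1/(6s^2\ell),\quad M=2\ell/h .$$

If $|\gamma-1|\ge h$, let $p=1$ and $w=\gamma$. If not, let $p=|\gamma-1|/h$ and $w=1+h\,\mathrm{sgn}(\gamma-1)$. In both cases $1-p+pw=\gamma$ and $M|\ln w|\ge\ell$. Hence

$$Bw^{-M}\le\varepsilon\lambda\ \text{ if }\gamma>1,\qquad Bw^M\le\varepsilon\ \text{ if }\gamma<1. \tag{2}$$

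*A random clock.* Let $N_t$ count the successes in $t$ independent trials with success probability $p$, independent of the MDP. Let $\tau$ be the first time with $N_t=M$. The process $Y_t=w^{N_t}\gamma^{-t}$ is a martingale with mean one, and $\beta_d^tw^{N_t}=\beta^tY_t$. Call the clock *good* if $Y_t\ge e^{-\varepsilon}$ for all $t\le\tau$.

If $p=1$, the clock is always good. Otherwise let $\zeta=1-s^2h^2$. Bernoulli's inequality gives $\zeta w^{-s}\le1-s(w-1)$, so

$$\gamma^s(1-p+p\zeta w^{-s})\le e^{sp(w-1)}\bigl(1-sp(w-1)\bigr)\le1 .$$

Thus $Y_t^{-s}\zeta^{N_t}$ is a nonnegative supermartingale. Also $\zeta^M\ge1-Ms^2h^2=2/3$. By the maximal inequality, the clock fails to be good with probability at most $\frac32e^{-s\varepsilon}\le\varepsilon/B$.

*An auxiliary problem.* Over policies that observe the clock, minimize

$$E\Big[\sum_{t<\tau}\beta_d^t\,(d+\lambda w^{N_t}c)(x_t,u_t)+\lambda\beta_d^\tau w^MJ^\circ(x_\tau)\Big]. \tag{3}$$

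This is a discounted MDP on $S\times\{0,\dots,M\}$. Compute a stationary optimal policy, and let $f_i$ be its decision rule when $N_t=i$.

A policy $g\in G$ ignores the clock, and $J^\circ(x_\tau)$ is at most its remaining objective cost. Its value in (3) is therefore at most

$$H^g+\lambda\sum_t\beta^t\,E[Y_{t\wedge\tau}]\,E^g[c(x_t,u_t)]=H^g+\lambda J^g .$$

So the minimum of (3) is at most $U_\lambda$.

Let $m_i\ge1$ be the time the clock spends at $i$. Let $g(m)$ use $f_0,\dots,f_{M-1}$ for $m_0,\dots,m_{M-1}$ steps, and then use $f^\circ$ if $\gamma>1$ and $f^*$ if $\gamma<1$. Compare

$$Z(m)=H^{g(m)}+(1-\varepsilon)\lambda J^{g(m)}$$

with (3) conditioned on the clock.

- The $d$-terms before $\tau$ agree. Those from $\tau$ on vanish if $\gamma<1$. If $\gamma>1$, they total at most $\beta_d^\tau B\le\varepsilon\lambda Y_\tau$ by (2), and $EY_\tau\le1$.
- For a good clock, the $c$-terms before $\tau$ are at most those in (3). If $\gamma>1$, the later ones are covered by the terminal term. If $\gamma<1$, they total at most $\lambda\gamma^\tau B=\lambda Bw^M/Y_\tau\le2\varepsilon\lambda$.
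- For the other clocks, the $c$-terms contribute at most $\varepsilon\lambda$ to the expectation.

Hence $EZ(m)\le U_\lambda+O(\varepsilon)\lambda$.

*Fixing the durations.* Choose a polynomial $k\ge1$ with $M(1-p)^{2^k}\le\varepsilon/B$, and condition on $m_i\le2^k$ for all $i$. Since $Z\ge0$ and $U_\lambda\le\lambda B$, this raises $EZ$ by at most $O(\varepsilon)\lambda$. The binary digits of the numbers $m_i-1$ are now independent. Digit $j$ equals one with probability $a_j/(1+a_j)$, where $a_j=(1-p)^{2^j}$.

One step of $f_i$ acts on the value vectors by an affine map with substochastic linear part. Digit $j$ inserts either the $2^j$-th power of this map or the identity. The expectation of $Z$ given any set of digits is thus obtained by composing polynomially many averaged affine maps. Repeated squaring computes it to within $\varepsilon\lambda/(Mk)$. Fix the digits one at a time, always choosing the smaller computed conditional expectation. The resulting $m$ satisfies $Z(m)\le U_\lambda+O(\varepsilon)\lambda$. ∎

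Lemma 2 does not reach doubly exponentially small multipliers, which matter when $\gamma>1$. To treat them, let $v_T(x)$ be the least objective cost among policies that use only free actions at times $t<T$.

**Lemma 3**

(a) *Let $\tilde g$ follow $g$, but switch permanently to $f^*$ if $g$ is about to use a non-free action before time $T$, where $1\le T\le\infty$. If $\gamma^t\le\Gamma$ for all $t<T$, then $J^{\tilde g}\le J^g+B\Gamma H^g$. In particular, $U_\lambda\ge\lambda v_T$ if $\lambda B\Gamma\le1$.*

(b) *$U_\lambda\le\lambda v_T+B\gamma^{-T}$ for finite $T$.*

(c) *$v_{T'}\le B^{|S|(T'-T)/T}\,v_T$ for $1\le T\le T'<\infty$.*

*Proof* (a) Let $\theta$ be the time of the first non-free action. Then $H^g\ge E[\beta_d^\theta;\theta<T]$, and switching costs at most $B\,E[\beta^\theta;\theta<T]$.

(b) A policy attaining $v_T$ has $H\le B\beta_d^T\le B\gamma^{-T}$.

(c) We have $v_{t+1}=\mathcal Tv_t$, where $\mathcal T$ is the Bellman operator for $c$ restricted to free actions. It is monotone, and $\mathcal T(av)\le a\mathcal Tv$ for $a\ge1$. So $\Delta_t=\max_y\ln(v_{t+1}(y)/v_t(y))$ is nonincreasing. Each sequence $v_t(y)$ is nondecreasing within $[1,B]$, so $\sum_t\Delta_t\le|S|\ln B$. Thus $\Delta_t\le|S|\ln B/T$ for $t\ge T$. ∎

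**Lemma 4** *For each state one can compute in polynomial time a list of records, with margin $\varepsilon/(2B)$ and $\hat J\le B$, that has the following property. For every $g\in G$, some convex combination of the pairs $(\hat J,\hat H)$ is componentwise at most $((1+O(\varepsilon))J^g,H^g)$.*

*Proof* Say that a record *serves* $\lambda$ if $\hat H+(1-O(\varepsilon))\lambda\hat J\le U_\lambda$. It suffices to serve every $\lambda>0$. Indeed, the separation theorem then places $(J^g,H^g)$ in the convex hull of the points $((1-O(\varepsilon))\hat J,\hat H)$ plus $\mathbb R^2_+$.

Include $f^\circ$ and $f^*$ with their exact values and $z=0$. In the other records, $R=0$ and $\hat J\le B$ is an upper estimate of $J$ with error $O(\varepsilon)$, obtained by repeated squaring. Put

$$k=|S|\lceil\log_2B\rceil/\varepsilon,\qquad \lambda_0=\begin{cases}1/B,&\gamma\le1,\\ (\gamma B)^{-1}(\gamma B^2/\varepsilon)^{-k},&\gamma>1.\end{cases}$$

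*Multipliers $\lambda\ge\lambda_0$.* The policy $f^\circ$ serves all $\lambda\ge B/\varepsilon$. For each $\lambda=\lambda_0(1+\varepsilon)^i\le B/\varepsilon$, $i\ge0$, take $g$ from Lemma 2 and a float $z\in[H^g+\varepsilon\lambda,H^g+2\varepsilon\lambda]$. Since $H^g\le\lambda B$, the margin is as claimed. Since $U_\lambda$ is nondecreasing in $\lambda$, this record serves the whole interval $[\lambda,(1+\varepsilon)\lambda]$.

If $\gamma\le1$, then $f^*$ serves all $\lambda\le\lambda_0$ by Lemma 3(a) with $T=\infty$. Assume from now on that $\gamma>1$.

*Further records.* Let $T_0=k$, $T_{j+1}=T_j+\lceil T_j/k\rceil$, and $\bar T=\lceil\log_2(B/\varepsilon)\rceil/(1-\beta)$. There are polynomially many $j\ge2$ with $T_{j-2}\le\bar T$. For each of them choose rationals $\gamma',\lambda'$ with

$$B^3/\varepsilon^2\le(\gamma')^{T_{j+1}-T_j}\le(B^3/\varepsilon^2)^2,\qquad \varepsilon/(4B^2)\le\lambda'(\gamma')^{T_j}\le\varepsilon/B^2 .$$

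Both can be taken of polynomial length, because $(\gamma')^{T_j}\le(B^3/\varepsilon^2)^{2k}$.

Apply Lemma 2 with $\lambda'$ to the model in which $\beta_d$ is replaced by $\beta/\gamma'$. The bound $B$ remains valid in that model, and $v_T$ is unchanged. The resulting policy has constraint cost at most $\lambda'B$ there. By Lemma 3(b), it has $(1-O(\varepsilon))J\le v_{T_{j+1}}+4\varepsilon$.

Modify this policy as in Lemma 3(a) with $T=T_j$. This raises $J$ by at most $B^2\lambda'(\gamma')^{T_j}\le\varepsilon$. We obtain a timed policy $g_j$ that uses only free actions before $T_j$ and satisfies

$$J^{g_j}\le(1+O(\varepsilon))v_{T_{j+1}} .$$

With the true discount factor, $H^{g_j}\le B\gamma^{-T_j}$. Record $g_j$ with a float $z\in[2B\gamma^{-T_j},4B\gamma^{-T_j}]$, which gives margin $1/2$.

*Multipliers $\lambda\le\lambda_0$.* Let $T$ be the largest integer with $\lambda B\gamma^T\le1$. Then $U_\lambda\ge\lambda v_T$. Also $\gamma^T\ge(\gamma B^2/\varepsilon)^k$, so $T\ge k$ and $\gamma^{T/k}\ge B^2/\varepsilon$.

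If $T>\bar T$, then $J^{f^*}\le v_T+\beta^TB\le v_T+\varepsilon$, and $f^*$ serves $\lambda$. Otherwise choose $j$ with $T_{j-2}\le T<T_{j-1}$. Since $T_j\ge T+1+T/k$, the record of $g_j$ has

$$\hat H\le4B\gamma^{-T-1}\gamma^{-T/k}\le4\varepsilon\lambda .$$

Since $T_{j+1}\le(1+2/k)^3T$, Lemma 3(c) gives $\hat J\le(1+O(\varepsilon))v_T$. So this record serves $\lambda$. ∎

## 4 Value Iteration

We first make all branching binary. Suppose that action $u$ at $x$ has possible successors $y_1,\dots,y_k$. For $i<k$, introduce an auxiliary node $(x,u,i)$, meaning that the next state is one of $y_i,\dots,y_k$. Identify $(x,u,k)$ with $y_k$. The states and auxiliary nodes together form a set of $n$ *nodes*. Policies and records at auxiliary nodes are defined by conditioning on the stated event, with costs counted from the next state.

Values propagate by two kinds of rules:

- An *action rule* at $x$ has the child $(x,u,1)$ and gives $(J,H)=(c(x,u)+\beta J_1,\ d(x,u)+\beta_dH_1)$.
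- The *chance rule* at $(x,u,i)$ has the children $y_i$ and $(x,u,i+1)$. It gives $(J,H)=\pi(J_1,H_1)+(1-\pi)(J_2,H_2)$, where $\pi\in(0,1)$ is the conditional probability of $y_i$.

A *plan* is a finite tree of rules whose leaves are records from Lemma 4. Its value is computed from the pairs $(\hat J,\hat H)$ at the leaves. The *weight* of a vertex is the coefficient of its $J$ in the $J$ of the root. Let $q_{\min}$ be the least positive transition probability, and put

$$\Lambda=\lceil\log_2(B/(\varepsilon\beta q_{\min}))\rceil,\qquad\delta=\varepsilon/\Lambda^2 .$$

**Lemma 5** *For every $x\in S$ and $g\in G$ there is a plan at $x$ whose weights are all at least $2^{-\Lambda}$ and whose value is at most $((1+O(\varepsilon))J^g(x),H^g(x))$.*

*Proof* Unfold $g$ into a tree of rules, and cut each branch at its first state of weight at most $\varepsilon/B$. The tree is finite, and its weights are at least $\beta q_{\min}\varepsilon/B$. Place at each leaf the convex combination that Lemma 4 provides for the continuation of $g$. The resulting value satisfies the required bounds.

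Now minimize $J$ over the coefficients of these combinations, subject to $H\le H^g(x)$. This linear program has one equation per leaf and one further constraint. A basic optimal solution therefore uses a single record at every leaf but at most one. At that leaf, keep the record with the least $\hat H$ among those used. This does not raise $H$, and it raises $J$ by at most $(\varepsilon/B)B=\varepsilon$. ∎

A plan may have exponential depth, so the iteration needs steps that cross many rules at once.

Suppose that a list of records with $1\le\hat J\le2B$ is given at each node. Define a directed multigraph on the nodes as follows. Each action rule gives an edge to its child. Each chance rule gives an edge to either child for every record at the other child, which we call the *side record* of that edge. An edge $e$ transforms values at its head into values at its tail by

$$\psi_e(J)=a_e+\rho_eJ,\qquad\varphi_e(H)=b_e+\sigma_eH ,$$

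where $a_e>0$ and $\rho_e,\sigma_e\in(0,1)$. Its *size* is the vector

$$r(e)=(r_1(e),r_2(e),r_3(e))=(a_e,-\ln\rho_e,-\ln\sigma_e).$$

The logarithms of these coordinates are polynomially bounded in absolute value, independently of the lists. For a walk $\omega=e_1\cdots e_k$, put $\varphi_\omega=\varphi_{e_1}\circ\dots\circ\varphi_{e_k}$, define $\psi_\omega$ likewise, and let $r(\omega)=\sum r(e_i)$.

A *cycle* $C$ is a closed walk of between $1$ and $n$ edges with a specified starting node. It contains an action edge. Hence $r_2(C)\ge1-\beta$, and the slope $\sigma_C$ of $\varphi_C$ is at most $\beta_d$. Let $F_C$ be the fixed point of $\varphi_C$. For real $\alpha>0$, define

$$\varphi_C^\alpha(H)=F_C+\sigma_C^\alpha(H-F_C).$$

Choose rational vectors $\tilde r(e)$ between $r(e)$ and $e^\delta r(e)$. Add them along $C$, rounding each coordinate up to a power of $1+\delta/n$ after each addition. The result lies between $r(C)$ and $e^{2\delta}r(C)$. Together with the starting node, it forms the *type* of $C$. The number of types has a polynomial bound $Q$ that does not depend on the lists. In each nonempty type, choose a cycle with the least $F_C$ and call it the *leader*.

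A *move* is either an edge or a pair $(C,m)$, where $C$ is a leader and

$$m\in\mathcal M=\{\lfloor(1+\delta)^j\rfloor:j\ge0\}\cap[2,1/(1-\beta)].$$

The maps of the move $(C,m)$ are $\varphi=\varphi_C^m$ and $\psi=\max(\psi_C^{m-1},\psi_C^{m+1})$. The freedom to repeat $C$ once more or once less will supply the margin in (1). Put

$$D=(2\Lambda/\delta+1)\bigl(n(4Q/\delta+Q+1)+Q\bigr).$$

**Lemma 6** *Let $\omega$ be a walk with $r_2(\omega)\le\Lambda$, and let $H\in\mathbb R$. There is a walk $\omega'$ of at most $D$ moves, with the same endpoints, such that*

$$\varphi_{\omega'}(H)\le\varphi_\omega(H),\qquad\psi_{\omega'}(J)\le e^{O(\delta\Lambda)}\psi_\omega(J)\quad\text{for all }J\ge0 .$$

*Proof* Cut $\omega$ greedily into pieces, each of which has $r_2\le\delta$ or is a single edge. Two consecutive pieces have total $r_2>\delta$, so there are at most $2\Lambda/\delta+1$ pieces. We rewrite each piece with $r_2\le\delta$ using edges and *loops* $(C,\alpha)$, where $C$ is a leader and $\alpha>0$ is real. Such a loop has the map $\varphi_C^\alpha$ and the size $\alpha r(C)$. We use two operations, neither of which increases $\varphi$ at any argument.

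*Conversion.* Replace a cycle $C'$ of consecutive edges by the loop $(C,\alpha)$, where $C$ is the leader of its type and $\alpha=r_3(C')/r_3(C)\ge e^{-2\delta}$. The slope is unchanged and the fixed point does not increase, so $\varphi_C^\alpha\le\varphi_{C'}$. Each coordinate of the size changes by a factor in $[e^{-4\delta},e^{4\delta}]$.

*Merging.* Suppose that $(C,\alpha)$ and $(C,\alpha')$ both occur. The part between them starts and ends at the starting node of $C$. Let $\chi$ be its affine map. A direct computation gives

$$\varphi_C^\alpha\circ\chi-\chi\circ\varphi_C^\alpha=(1-\sigma_C^\alpha)\,(F_C-\chi(F_C)),$$

whose sign does not depend on $\alpha$. So one of $\varphi_C^{\alpha+\alpha'}\circ\chi$ and $\chi\circ\varphi_C^{\alpha+\alpha'}$ is at most $\varphi_C^\alpha\circ\chi\circ\varphi_C^{\alpha'}$. Merge the two loops accordingly. The size is unchanged.

We maintain at most one loop of each type, so the loops cut the remaining edges into at most $Q+1$ runs. Suppose that at least $n(4Q/\delta+Q+1)$ edges remain. The runs then contain $4Q/\delta$ disjoint blocks of $n$ consecutive edges, and each block contains a cycle. Some $4/\delta$ of these cycles share a type. Convert them and merge all loops of that type. This reduces the number of edges, so the process stops, with at most $D$ edges and loops in all pieces together.

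No edge is converted twice. Hence the size of each piece has changed by factors in $[e^{-4\delta},e^{4\delta}]$, and every exponent satisfies $2/\delta\le\alpha\le2\delta/(1-\beta)$. The two consecutive values of $\lfloor(1+\delta)^j\rfloor$ that enclose $\alpha$ differ by at most $\delta\alpha+2\le2\delta\alpha$, and both lie in $\mathcal M$.

For a fixed argument, $\varphi_C^\alpha$ is monotone in $\alpha$. Working backwards from the terminal value $H$, replace each exponent by an enclosing value that does not increase the result. This defines $\omega'$ and proves the first inequality.

For a given $J$, the number $\psi_{\omega'}(J)$ is attained by an ordinary walk in which each $(C,m)$ is expanded into $m-1$ or $m+1$ copies of $C$. The size of each of its pieces is within factors $e^{\pm O(\delta)}$ of the original. If $\omega_1,\dots,\omega_k$ are the original pieces, then

$$\psi_\omega(J)=\sum_ie^{-r_2(\omega_1\cdots\omega_{i-1})}\psi_{\omega_i}(0)+e^{-r_2(\omega)}J .$$

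Each exponential grows by a factor of at most $e^{O(\delta\Lambda)}$. Every walk $\nu$ satisfies $e^{-r_2(\nu)}r_1(\nu)\le\psi_\nu(0)\le r_1(\nu)$. So $\psi_{\omega_i}(0)$ grows by a factor of at most $e^{O(\delta)}$ for each rewritten piece. This proves the second inequality. ∎

**The iteration.** Start with the lists of Lemma 4 at the states and empty lists at the auxiliary nodes. Perform $\Lambda+1$ stages. At the start of a stage, build the multigraph and its moves from the current lists. Then perform $D$ rounds.

In a round, apply each move to each record present at its head when the round begins. This gives a candidate record at its tail with

$$\hat H_{\rm new}\le\varphi(\hat H),\qquad 1\le\frac{\hat J_{\rm new}}{\min(B,\psi(\hat J))}\le(1+\delta/D)^2, \tag{4}$$

where $\hat J_{\rm new}$ is a power of $1+\delta/D$. For each node and each value of $\hat J_{\rm new}$, add to the list one candidate with the least $\hat H_{\rm new}$. Old records are kept.

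**Lemma 7** *The iteration can be carried out in polynomial time, with candidates that satisfy (4) and have positive margins.*

*Proof* Each round adds polynomially many records. We must find the leaders, construct the candidates, and bound the lengths of all numbers.

*Leaders.* The cycles of a given type are paths in an acyclic graph of polynomial size. Its vertices store the number of edges used, the current node and the rounded sum. Backward induction therefore computes $\Psi(H)=\min_C\varphi_C(H)$ over the type, for any sparse $H$. The sign of $\Psi(H)-H$ is that of $F^*-H$, where $F^*=\min_CF_C$.

Following [11], run this induction at the unknown argument $F^*$. Each comparison is between two affine functions with rational slopes and sparse intercepts. If they are parallel, Lemma 1 decides it. Otherwise their crossing point is sparse, and evaluating $\Psi$ there decides it. The run returns a cycle with $\varphi_C(F^*)=F^*$, which is a leader.

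*Candidates.* Suppose that all stored records have margin $\mu$. Write $b_e=R_e+z_e$. For an action edge, $z_e=0$. For a chance edge, $R_e$ and $z_e$ are the two parts of the side record multiplied by its probability. Let $\hat H=R+z$ belong to the record at the head of the move.

For an edge $e$, the new policy executes the rule and continues with the appropriate record. Put

$$R^*=R_e+\sigma_eR,\qquad z^*=z_e+\sigma_ez,\qquad\Theta=|z_e|+\sigma_e|z| .$$

By (1), its true constraint cost is at most $R^*+z^*-\mu\Theta$.

For a move $(C,m)$, the number $F_C$ is a combination of the $b_e$, $e\in C$, with positive rational coefficients. Split it accordingly as $R_C+z_C$, and put

$$R^*=R_C,\qquad z^*=z_C+\sigma_C^m(\hat H-F_C),\qquad\Theta=|z_C|+\sigma_C^m|\hat H-F_C| .$$

Let $m'=m+1$ if $\hat H\ge F_C$, and $m'=m-1$ otherwise. The new policy traverses $C$ exactly $m'$ times and then follows the given record, unless chance first sends it to a side record. Using the true costs of the side records lowers the fixed point by at least $\mu|z_C|$. The true constraint cost is therefore at most

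$$F_C+\sigma_C^{m'}(\hat H-F_C)-(1-\sigma_C^{m'})\mu|z_C|\ \le\ R^*+z^*-(1-\sigma_C)\mu\Theta .$$

Put $\mu'=(1-\beta_d)\mu/3$. In both cases $R^*+z^*=\varphi(\hat H)$, $|z^*|\le\Theta$, and the true cost is at most $R^*+z^*-3\mu'\Theta$. By Lemma 1 we can compute a float $z_{\rm new}\in[z^*-\mu'\Theta,z^*]$ with $O(\log(1/\mu'))$ significant bits. Let $\hat H_{\rm new}=R^*+z_{\rm new}$. Since $|z_{\rm new}|\le2\Theta$, the true cost is at most $\hat H_{\rm new}-\mu'|z_{\rm new}|$.

The true objective cost is at most $\min(B,\psi(\hat J))$, and repeated squaring gives $\hat J_{\rm new}$. So the candidate satisfies (4) and has margin $\mu'$.

*Lengths.* There are polynomially many rounds, so $\log(1/\mu)$ stays polynomial. Each new $R$ is an affine combination of earlier ones, with coefficients whose length is polynomial and independent of the round. The product of the denominators of these coefficients, over all stored records, is a common denominator of polynomial length. Magnitudes grow by polynomially many bits per round.

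Finally, let $E$ bound the absolute values of the stored float exponents. When nonzero, $z_C$ and $\hat H-F_C$ have binary logarithms of magnitude at most $E$ plus a polynomial. Since $m\le1/(1-\beta)$, a round increases $E$ by at most a polynomial times $1/(1-\beta)$. So $E$ keeps polynomial length. ∎

## 5 Construction of Nearly Optimal Policies

The following theorems refer to the original, unnormalized model of Section 2.

**Theorem 1** *Let the data be rational, with $c,d\ge0$ and arbitrary $\beta,\beta_d\in(0,1)$, and let $\varepsilon,\eta\in(0,1)$. In time polynomial in $L$, $1/\varepsilon$ and $\log(1/\eta)$, one can compute for every $x\in S$ a list of timed policies $g$, with bounds $\hat J\ge J^g(x)$ and $\hat H\ge H^g(x)$, such that*

$$V(x,\kappa)\le\min\{\hat J:\hat H\le\kappa\}\le(1+\varepsilon)V(x,\kappa)+\eta\qquad\text{for all }\kappa\ge W(x).$$

*For rational $\kappa$, a policy attaining this minimum is found in time that is also polynomial in the length of $\kappa$.*

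*Proof* Normalize the model and run the iteration. Fix $g\in G$ and take the plan of Lemma 5. At each chance vertex, designate one child of probability at most $1/2$ as the side child. The *rank* of a subplan is the largest number of side children on a path descending from its root, not counting the root itself. All weights are at least $2^{-\Lambda}$, so all ranks are at most $\Lambda$.

We claim that the following holds for an absolute constant $K$. After stage $k$, each subplan of rank less than $k$, with value $(J,H)$, is matched by a record at its root node with

$$\hat H\le H,\qquad\hat J\le e^{kK\delta\Lambda}J .$$

For $k=0$ there is nothing to prove. For $k\ge1$, descend from the root of the subplan to a leaf without entering a side child. The side subplans along this path have rank less than $k-1$. Replace them by the records that the induction hypothesis provides. The path becomes a walk $\omega$ in the multigraph of stage $k$, with $r_2(\omega)\le\Lambda$. The record at the leaf satisfies

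$$\varphi_\omega(\hat H_{\rm leaf})\le H,\qquad\psi_\omega(\hat J_{\rm leaf})\le e^{(k-1)K\delta\Lambda}J .$$

Lemma 6 replaces $\omega$ by at most $D$ moves. Follow them backwards, one per round. All maps are nondecreasing, and $\psi(aJ)\le a\psi(J)$ for $a\ge1$. By (4) and the selection rule, the rounds lose nothing in $H$ and a factor of at most $(1+\delta/D)^{2D}\le e^{2\delta}$ in $J$. This proves the claim.

Since $\delta\Lambda^2=\varepsilon$, the final list contains, for every $g$, a record with $\hat H\le H^g(x)$ and $\hat J\le(1+O(\varepsilon))J^g(x)$. Take the infimum over feasible $g$, divide $\varepsilon$ by an absolute constant, and undo the normalization. This gives the upper bound. The lower bound follows from (1). Lemmas 4 and 7 bound the running time, and Lemma 1 decides whether $\hat H\le\kappa$.

Each record added by the iteration is a short instruction that refers only to earlier records. Chance rules are resolved by the observed next state. When control passes to another record it never returns, so one counter suffices. Every listed policy is therefore a timed policy of polynomial size. ∎

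**Theorem 2** *In the setting of Theorem 1, suppose that $\beta\ge\beta_d$. Given $x$ and a rational $\kappa\ge W(x)$, one can compute a timed policy with $H^g(x)\le\kappa$ and $J^g(x)\le(1+\varepsilon)V(x,\kappa)$ in time polynomial in $L$, the length of $\kappa$, and $1/\varepsilon$.*

*Proof* It suffices to find either a feasible stationary policy of cost zero or a positive lower bound $v$ on $V(x,\kappa)$ of polynomial length. In the second case, apply Theorem 1 with $\varepsilon/2$ and $\eta=\varepsilon\min(v,1)/2$.

If $J^\circ(x)>0$, take $v=J^\circ(x)$. Otherwise call an action $u$ at $y$ *null* if

$$c(y,u)+\beta\sum_{y'}q(y'|y,u)J^\circ(y')=0 .$$

Null actions exist at all states with $J^\circ=0$ and lead only to such states. Compute the least constraint cost $\kappa_0$ from $x$ using null actions only. If $\kappa_0\le\kappa$, the corresponding stationary policy is feasible and has cost zero.

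If $\kappa_0>\kappa$, let $a$ be the least positive value of the displayed expression, and let $d_\infty=d_{\max}/(1-\beta_d)$. For a feasible $g$, let $\theta$ be the time of its first non-null action. Switching to null actions at $\theta$ shows that $\kappa_0\le\kappa+d_\infty E\beta_d^\theta$. Hence

$$J^g(x)\ge aE\beta^\theta\ge aE\beta_d^\theta\ge a(\kappa_0-\kappa)/d_\infty ,$$

which is the required bound. ∎

The assumption on the discount factors cannot be removed unless P = NP.

**Theorem 3** *Fix an integer $K\ge1$. Given a rational model with $c,d\ge0$ and $\beta<\beta_d$, a state $x$, and a rational $\kappa\ge W(x)$, it is NP-hard to find the first action of a feasible policy with $J^g(x)\le KV(x,\kappa)$.*

*Proof* Take a 3-CNF formula with $m$ clauses, and assign the first primes $p_1,p_2,\dots$ to its variables. An integer $s$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $s$. Put

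$$T=2+\prod_ip_i,\qquad\kappa=T-1,\qquad\beta=\frac1{16mTK^2},\qquad\beta_d=1-\frac1{2mT^2}.$$

The initial state $x$ has two actions, *test* and *reference*. All other states have an action *stop*, with $d=0$, except for the absorbing cost-free state to which *stop* leads. Only *stop* has a nonzero objective cost.

The action *reference* has $d=0$. It leads to a state where one may wait with $d=1$ or stop with $c=2K$. Stopping at time $T$ is feasible. Waiting longer gives $H\ge T-(1-\beta_d)T^2>\kappa$. So the best cost after *reference* is $2K\beta^T$.

The action *test* leads to a state $y$. There one may wait, or move to $(j,0)$ for a uniformly random clause $j$. From $(j,s)$ one may move to $(j,s+1)$, where $s$ is taken modulo the product of the primes of clause $j$. Stopping costs $c=1$ at all these states. The model has polynomial size.

Let $\chi(x)=\chi(y)=1$. Let $\chi(j,s)$ be $1$ if $s$ violates clause $j$, and $0$ otherwise. Give *test* and all subsequent actions other than *stop* the cost

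$$d=1+E\chi(\text{next state})-\chi(\text{current state})\in[0,2].$$

Without stopping, the expected undiscounted sum of the first $T$ of these costs is $T-1+E\chi(x_T)$.

If the formula is satisfiable, one can time the departure from $y$ so that $\chi(x_T)=0$, and then stop. This is feasible and costs $\beta^T$. So *reference* is not within a factor $K$ of the optimum.

If the formula is unsatisfiable, every non-stopping policy that starts with *test* has $E\chi(x_T)\ge1/m$. Discounting lowers the sum of the first $T$ costs by at most $(1-\beta_d)T^2=1/(2m)$. A policy that starts with *test* and stops before $T$ with probability $\zeta$ therefore has

$$H\ge T-1+\frac1{2m}-2T\zeta .$$

Feasibility forces $\zeta\ge1/(4mT)$, and then $J\ge\zeta\beta^{T-1}\ge4K^2\beta^T$. So *test* is not within a factor $K$ of the optimum. The first action thus decides satisfiability. ∎

*Remark 1* Costs of either sign can be handled. The normalization already makes $d$ nonnegative. Replacing $c(x,u)$ by $c(x,u)+\beta\sum_yq(y|x,u)J^\circ(y)-J^\circ(x)$ does the same for $c$. Theorem 1 then gives a feasible policy with

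$$J^g(x)-V(x,\kappa)\le\varepsilon\bigl(V(x,\kappa)-J^\circ(x)\bigr)+\eta .$$

## 6 Example

A system moves at no cost from state $0$ to state $1$ or state $2$, each with probability $1/2$. In either state the controller may wait or stop, and stopping ends all costs. The pairs $(c,d)$ are:

| State | Wait | Stop |
|---|---|---|
| 1 | $(0,\ 1-\beta_d)$ | $(1,\ 0)$ |
| 2 | $(1-\beta,\ 0)$ | $(0,\ 1)$ |

A policy is a pair of waiting times $m_1,m_2\in\{0,1,\dots,\infty\}$, and

$$J=\frac\beta2\,(1+\beta^{m_1}-\beta^{m_2}),\qquad H=\frac{\beta_d}2\,(1-\beta_d^{m_1}+\beta_d^{m_2}).$$

Let $\beta=1-2^{-k}$ with $k$ large and even.

First take $\beta_d=1/2$ and $\kappa=1/4$, so that the input has length $O(k)$. The constraint says that $m_1\le m_2$, so $V(0,\kappa)=\beta/2$. The policy with $m_1=\infty$ and $m_2=2^{k/2}$ violates the constraint by less than $2^{-2^{k/2}}$, yet it costs at most $2^{-k/2}V(0,\kappa)$. Relaxing the constraint by $2^{-\mathrm{poly}(k)}$ thus changes the value by an exponential factor. Moreover, never stopping is feasible for every finite horizon $N$, which gives $V_N(0,\kappa)\le N2^{-k}V(0,\kappa)$. Ordinary value iteration needs at least $2^{k-1}$ steps to come within a factor two of its limit.

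Now take $\beta_d=\beta$ and $\kappa=\beta/4$. A feasible policy within a factor $1.1$ of the optimum must satisfy $1/2\le\beta^{m_1}-\beta^{m_2}\le3/4$. One of its waiting times is then finite and at least $2^{k-2}$, so an automaton without a counter needs exponentially many memory states.

In both cases, Theorem 2 finds an exactly feasible timed policy within a factor $1+\varepsilon$ of the optimum in time polynomial in $k$ and $1/\varepsilon$.
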